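\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Phragm\'en Rules for Every Attainable PJR Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In approval-based committee elections, the PJR degree of a rule tells how many of the $k$ seats it secures for a cohesive group forming a $\gamma$-fraction of the voters. Jaworski and Skowron bounded it for two families of Phragm\'en rules. We determine all PJR degrees that any rule can have: a guarantee is attainable if and only if it never promises more than $k$ seats in total to disjoint groups. Our tool is a variant of Phragm\'en's Sequential Rule in which savings are pooled non-additively. Whenever some rule secures a non-decreasing share $\varphi(\gamma)$ of the seats as $k\to\infty$, our rule secures $\lceil (k+1)\varphi(\gamma)\rceil-1$ seats for every $k$. It is committee monotone and, given rational values of $\varphi$, runs in polynomial time. For attainable guarantees that depend on $k$ arbitrarily we give a polynomial-time rule, and we separately characterize those compatible with committee monotonicity.
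\end{abstract}

\section{Introduction}

Suppose that a society elects a council by approval ballots, and that it wants to write into its charter how many seats a group of like-minded voters can count on. The usual promise is linear: $30\%$ of the voters should be represented by about $30\%$ of the council. Promises of this kind are well understood; see the book by Lackner and Skowron~\cite{LS23}.

There are good reasons to consider other promises. A society that needs a stable government may reserve a fifth of the seats for a united majority and divide the rest proportionally. A society that fears domination by a narrow majority may promise half of the seats to every united group of more than a third of the voters. Both promises are easy to keep when the voters split into disjoint parties. With approval ballots, however, exponentially many overlapping groups can raise claims at once. Which promises can still be kept, and by what rule?

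Jaworski and Skowron~\cite{JS22} formalized such promises as the \emph{PJR degree}, and introduced two generalizations of Phragm\'en's Sequential Rule. In $\alpha$-Phragm\'en's rules well-represented voters earn money more slowly, and in $\beta$-Phragm\'en's rules popular candidates are cheaper. Their main theorems give the PJR degrees of these two families. Bounds for Thiele methods follow from the work of Skowron~\cite{Sko21}. Later research has strengthened the \emph{linear} promise in several ways: by requiring less agreement within a group~\cite{BP23,BGP26}, by lowering the quota~\cite{CE25,BF25}, and by designing committee monotone rules for richer ballots~\cite{ALPPR,KKPS}. Mixtures of majoritarian and proportional allocation have also been considered~\cite{SK26}. To our knowledge, the range of attainable non-linear PJR degrees has not been determined.

\subsection{Our Contribution}

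We add a third parameter to Phragm\'en's rule: a function $\varphi$ that specifies what the savings of a group are worth when they are put together. We obtain the following results.
\begin{enumerate}
\item We prove one bound for all choices of $\alpha$, $\beta$ and $\varphi$ (Theorem~\ref{thm:main}). Both theorems of Jaworski and Skowron are special cases with $\varphi(x)=x$, after a necessary correction for ties.
\item We show that the new family is complete. If any rule asymptotically secures a non-decreasing share $\varphi(\gamma)$ of the seats, then $\varphi$-Phragm\'en's rule secures $\lceil (k+1)\varphi(\gamma)\rceil-1$ seats for every $k$ (Theorem~\ref{thm:shares}). This rule is committee monotone, and it runs in polynomial time when the values of $\varphi$ are given as rationals.
\item We characterize, with no error term, all PJR degrees and all PJR degrees of committee monotone rules (Theorem~\ref{thm:all}).
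\item We show that the gain over the earlier rules can be linear in $k$. For $\gamma\le 1/2$ the best PJR degree is exactly $\lfloor k/\lfloor 1/\gamma\rfloor\rfloor$, while $\alpha$-Phragm\'en's, $\beta$-Phragm\'en's and Thiele rules secure at most $\gamma(k+1)$ seats (Proposition~\ref{prop:minority}). No $\beta$-Phragm\'en's rule implements the majority bonus described above (Proposition~\ref{prop:bonus}).
\end{enumerate}
We also show that PJR cannot be replaced with extended justified representation (EJR) in the second result, whichever committee monotone rule is used (Proposition~\ref{prop:ejr}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $Q=\mathbb Q\cap[0,1]$. An \emph{election} $(C,V,A,k)$ consists of a set $C$ of $m$ candidates, a set $V$ of $n$ voters, a ballot $A(v)\subseteq C$ for each voter $v$, and a committee size $k\in[m]$. The set of voters who approve $c$ is denoted by $N(c)$. A \emph{group} is a nonempty set $S\subseteq V$, and we put
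\[
I(S)=\bigcap_{v\in S}A(v),\qquad U(S)=\bigcup_{v\in S}A(v).
\]

A \emph{rule} assigns to each election one or more \emph{winning committees}, which are $k$-element subsets of $C$. It is \emph{committee monotone} if it always returns a single committee and, for fixed $C$, $V$ and $A$, the committee of size $k$ is contained in the committee of size $k+1$.

For a non-increasing sequence $\lambda(1)\ge\lambda(2)\ge\dots\ge0$, the \emph{$\lambda$-Thiele rule} returns all committees $W$ with the highest score $\sum_{v\in V}\sum_{j=1}^{|W\cap A(v)|}\lambda(j)$. Its \emph{sequential} variant returns all committees that can be built by adding, $k$ times, a candidate who increases the score most.

\section{The Class of $\varphi$-Phragm\'en's Rules}

Throughout the paper, the three parameters are:
\begin{enumerate}
\item a non-increasing \emph{speed} $\alpha\colon\{1,2,\dots\}\to(0,1]$ with $\alpha(1)=1$;
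\item a non-increasing \emph{price} $\beta\colon Q\to(0,1]$ with $\beta(0)=1$;
\item a non-decreasing \emph{pooling function} $\varphi\colon Q\to[0,\infty)$ with $\varphi(0)=0$.
\end{enumerate}
The first two come from Jaworski and Skowron~\cite{JS22}.

In the \emph{$(\alpha,\beta,\varphi)$-Phragm\'en's rule} each voter $v$ has a balance $b(v)$, equal to zero at time zero. While $v$ approves exactly $i-1$ elected candidates, her balance grows at speed $\alpha(i)$. The \emph{purchasing power} behind a candidate $c$ is
\begin{equation}\label{eq:power}
P(c)=\int_0^\infty\varphi\Big(\frac{|\{v\in N(c): b(v)\ge x\}|}{n}\Big)\,dx
=\sum_{j=1}^{|N(c)|}w_jb_j ,
\end{equation}
where $b_1\ge b_2\ge\cdots$ are the balances of the voters in $N(c)$ and $w_j=\varphi(\frac jn)-\varphi(\frac{j-1}{n})$. This expression is a Choquet integral~\cite{Cho54} or, up to normalization, an ordered weighted average~\cite{Yag88}.

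An unelected candidate $c$ is \emph{affordable} if $P(c)\ge\beta(|N(c)|/n)$. The clock runs only while no candidate is affordable. Otherwise, one affordable candidate $c$ is bought: she joins the committee, and the balances of all voters in $N(c)$ are reset to zero. The rule stops after $k$ purchases. If $\varphi(|N(c)|/n)=0$ for every unelected $c$, no further purchase can happen, and the remaining seats are filled for free. Both in ties and when filling seats we prefer candidates with more approvals, and then follow a fixed order of $C$. None of our lower bounds on representation depends on this convention.

For $\varphi(x)=x$ the purchasing power is the sum of the balances divided by $n$, and the factor $n$ only rescales time. In this case we obtain $\alpha$-Phragm\'en's rule when $\beta\equiv1$, $\beta$-Phragm\'en's rule when $\alpha\equiv1$, and the classic rule~\cite{BFJL17} when both hold. For $\alpha\equiv\beta\equiv1$ and arbitrary $\varphi$ we speak of \emph{$\varphi$-Phragm\'en's rule}.

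\begin{example}
Let $n=5$, $k=3$, $N(c_1)=\{v_1,v_2,v_3,v_4\}$, $N(c_2)=N(c_3)=\{v_1,v_2,v_3\}$ and $N(c_4)=\{v_4,v_5\}$. With $\varphi(x)=x$ the rule buys $c_1$, $c_2$ and $c_4$, at times $5/4$, $35/12$ and $25/8$.

Now let $\varphi(x)=x/2$ for $x\le1/2$ and $\varphi(x)=(x+1)/2$ for $x>1/2$. The purchasing power is a tenth of the sum of the balances, plus half of the third largest balance if there is one. Candidate $c_1$ is bought at time $10/9$. Afterwards the majority $\{v_1,v_2,v_3\}$ needs $5/4$ units of time per candidate, so it has bought $c_2$ and $c_3$ by time $65/18$. Candidate $c_4$ would become affordable only at time $50/9$. The committee is $\{c_1,c_2,c_3\}$.
\end{example}

\begin{proposition}\label{prop:basic}
Every $\varphi$-Phragm\'en's rule is committee monotone. If the values $\varphi(j/n)$, $j\in[n]$, are given as rationals, its outcome can be computed in polynomial time.
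\end{proposition}

\begin{proof}
The order in which candidates are selected does not depend on $k$, which gives the first claim. Consider an unelected $c$ with $\varphi(|N(c)|/n)>0$, and let $\tau_1\le\tau_2\le\cdots$ be the last reset times of the voters in $N(c)$, counting time zero as a reset. By~\eqref{eq:power}, unless another purchase comes first, $c$ becomes affordable at time
\[
t_c=\frac{1+\sum_jw_j\tau_j}{\varphi(|N(c)|/n)} .
\]
Each round selects a candidate with the smallest $t_c$. Let $D$ be a common denominator of the given values. A round multiplies the common denominator of the purchase times by the integer $D\varphi(|N(c)|/n)$, and advances the clock by at most $D$. Hence all numbers have polynomially many bits.
\end{proof}

\section{Proportionality of $\varphi$-Phragm\'en's Rules}

The PJR degree~\cite{JS22} is a quantitative form of proportional justified representation~\cite{SF17}. We also use the analogous forms of PJR+~\cite{AL21,BP23} and EJR~\cite{ABC17}. A \emph{guarantee} is a function $f(\gamma,k)$, defined for $\gamma\in Q$ and $k\ge1$, with nonnegative integer values and $f(0,k)=0$. The definition in~\cite{JS22} rounds $f$ down, so integrality is no restriction.

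\begin{definition}
A rule has the \emph{PJR degree}, the \emph{PJR+ degree} or the \emph{EJR degree} $f$ if the corresponding condition below holds for every election, every winning committee $W$ and every group $S$, where $\gamma=|S|/n$:
\begin{align*}
\text{(PJR)}\quad & |W\cap U(S)|\ge\min\big(|I(S)|,f(\gamma,k)\big);\\
\text{(PJR+)}\quad & I(S)\subseteq W\ \text{ or }\ |W\cap U(S)|\ge f(\gamma,k);\\
\text{(EJR)}\quad & |W\cap A(v)|\ge\min\big(|I(S)|,f(\gamma,k)\big)\ \text{ for some }v\in S.
\end{align*}
\end{definition}

Each of the last two conditions implies the first. Under PJR+, a single common unelected candidate is enough to support the whole claim of a group.

What a group obtains depends on how much the other voters can gain by splitting into factions. For $d\in\{1,2,\dots\}\cup\{\infty\}$ we define
\[
\Phi_d(x)=\sup\Big\{\sum_{i=1}^r\varphi(x_i)\;:\; r\le d\text{ is finite},\ x_1,\dots,x_r\in Q,\ \sum_{i=1}^rx_i\le x\Big\}.
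\]
Our main bound is as follows.

\begin{theorem}\label{thm:main}
Let $W$ be selected by the $(\alpha,\beta,\varphi)$-Phragm\'en's rule, let $S$ be a group with $I(S)\not\subseteq W$, and let $\gamma=|S|/n$. Assume that the voters outside $S$ cast at most $d$ distinct ballots; the choice $d=\infty$ is always allowed. Then $|W\cap U(S)|\ge\ell$ for every $\ell\in[k]$ such that
\begin{equation}\label{eq:main}
\frac{\Phi_d(1-\gamma)}{\beta(1-\gamma)}\sum_{i=1}^{\ell}\frac1{\alpha(i)}
<(k-\ell+1)\,\frac{\varphi(\gamma)}{\beta(\gamma)} .
\end{equation}
\end{theorem}

\begin{proof}
As in~\cite{JS22}, we bound the stopping time from above using the voters in $S$, and from below using the other voters. Since money is no longer additive, we cannot do so by comparing total earnings with total payments. Instead we bound the gaps between the purchases that involve $S$, and we split each of the other purchases according to the moments at which its money was earned.

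Suppose that~\eqref{eq:main} holds and that $z=|W\cap U(S)|\le\ell-1$. Then $\varphi(\gamma)>0$ and $\Phi_d(1-\gamma)<\infty$. Fix $c^*\in I(S)\setminus W$. As $\varphi(|N(c^*)|/n)\ge\varphi(\gamma)>0$, no seat is filled for free. Let $T$ be the time of the $k$-th purchase.

\emph{The upper bound on $T$.} Let $t_1\le\dots\le t_z$ be the times at which the members of $W\cap U(S)$ are bought, and put $t_0=0$ and $t_{z+1}=T$. Fix $i\in[z+1]$. In the open interval $(t_{i-1},t_i)$ no voter from $S$ is reset. Each of them approves at most $i-1$ elected candidates, so she earns at speed at least $\alpha(i)$. At a time $t$ in this interval, all balances in $S$ are therefore at least $\alpha(i)(t-t_{i-1})$. Since $S\subseteq N(c^*)$, the integral in~\eqref{eq:power} gives
\[
P(c^*)\ge\varphi(\gamma)\,\alpha(i)\,(t-t_{i-1}).
\]
The clock runs past $t$ and $c^*$ is never bought, so the right-hand side is less than $\beta(|N(c^*)|/n)\le\beta(\gamma)$. Thus $t_i-t_{i-1}\le\beta(\gamma)/(\varphi(\gamma)\alpha(i))$, which also holds if the interval is empty. Summing over $i$ and using $z+1\le\ell$, we get
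\begin{equation}\label{eq:upper}
T\le\frac{\beta(\gamma)}{\varphi(\gamma)}\sum_{i=1}^{\ell}\frac1{\alpha(i)} .
\end{equation}

\emph{The lower bound on $T$.} Let $W'=W\setminus U(S)$. Then $|W'|\ge k-\ell+1$, and $N(c)\subseteq V\setminus S$ for each $c\in W'$. Let $t_c$ be the time at which $c\in W'$ is bought. For $v\in N(c)$, let $\tau_{v,c}$ be the time of the last reset of $v$ preceding this purchase, or zero if there is none. Define
\[
B_c(t)=\{v\in N(c):\tau_{v,c}\le t<t_c\}.
\]
These are the voters whose income at time $t$ is eventually spent on $c$.

Speeds do not exceed $1$, so when $c$ is bought we have $b(v)\le t_c-\tau_{v,c}$ for all $v\in N(c)$. Hence $b(v)\ge x>0$ implies $x\le t_c$ and $v\in B_c(t_c-x)$. Evaluating~\eqref{eq:power} at the purchase of $c$ and substituting $t=t_c-x$, we obtain
\begin{equation}\label{eq:slice}
\beta(1-\gamma)\le\beta\Big(\frac{|N(c)|}{n}\Big)\le P(c)\le\int_0^T\varphi\Big(\frac{|B_c(t)|}{n}\Big)\,dt .
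\end{equation}
For a fixed voter $v$, the intervals $[\tau_{v,c},t_c)$ are pairwise disjoint. So for a fixed $t$ the sets $B_c(t)$, $c\in W'$, are pairwise disjoint subsets of $V\setminus S$. Voters with the same ballot belong to the same sets, so at most $d$ of these sets are nonempty. It follows that $\sum_{c\in W'}\varphi(|B_c(t)|/n)\le\Phi_d(1-\gamma)$ for every $t$. Summing~\eqref{eq:slice} over $W'$ yields
\[
(k-\ell+1)\,\beta(1-\gamma)\le T\,\Phi_d(1-\gamma).
\]
Together with~\eqref{eq:upper}, this contradicts~\eqref{eq:main}.
\end{proof}

For $\varphi(x)=x$ we have $\Phi_\infty(x)=x$. Taking $\beta\equiv1$ or $\alpha\equiv1$, respectively, turns~\eqref{eq:main} into
\[
\sum_{i=1}^{\ell}\frac1{\alpha(i)}<(k-\ell+1)\frac{\gamma}{1-\gamma}
\qquad\text{or}\qquad
\ell<\frac{(k+1)\,\gamma\beta(1-\gamma)}{(1-\gamma)\beta(\gamma)+\gamma\beta(1-\gamma)} .
\]
These are the conditions of Theorems~1 and~2 in~\cite{JS22}, now with the stronger conclusion of PJR+. They are stated there with weak inequalities, but strictness is needed: for $k=1$ and two voters with disjoint ballots, the weak versions promise the only seat to both voters.

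For $\varphi$-Phragm\'en's rule and $\varphi(\gamma)>0$, condition~\eqref{eq:main} reads
\begin{equation}\label{eq:simple}
\ell<(k+1)\,\frac{\varphi(\gamma)}{\varphi(\gamma)+\Phi_d(1-\gamma)} .
\end{equation}
Jaworski and Skowron observed that their degressive guarantees never exceed the linear one, because the rest of the society may consist of many even smaller groups. The parameter $d$ lets us measure this effect.

\begin{corollary}\label{cor:sqrt}
Let $\varphi(x)=\sqrt x$, let $W$ be selected by $\varphi$-Phragm\'en's rule, and let $S$, $\gamma$ and $d<\infty$ be as in Theorem~\ref{thm:main}. Then $|W\cap U(S)|\ge\lceil(k+1)\rho\rceil-1$, where
\[
\rho=\frac{\sqrt\gamma}{\sqrt\gamma+\sqrt{d(1-\gamma)}} .
\]
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality $\Phi_d(1-\gamma)\le\sqrt{d(1-\gamma)}$. Now apply~\eqref{eq:simple}.
\end{proof}

We have $\rho>\gamma$ exactly when $\gamma<1/(d+1)$. Small groups thus have a guaranteed share above the linear one, however the ballots overlap, as long as the other voters are not too fragmented.

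\section{The Attainable PJR Degrees}

Let us now turn from particular rules to all rules. We call a guarantee $f$ \emph{consistent} if for every $k$ and all $\gamma_1,\dots,\gamma_r\in Q$,
\[
\gamma_1+\dots+\gamma_r\le1\quad\Longrightarrow\quad f(\gamma_1,k)+\dots+f(\gamma_r,k)\le k .
\]

\begin{lemma}\label{lem:necessary}
If some rule has the PJR degree $f$, then $f$ is consistent.
\end{lemma}

\begin{proof}
We may assume that all $\gamma_i$ are positive. Take disjoint groups of sizes $\gamma_1n,\dots,\gamma_rn$ for a suitable $n$, and let each group approve its own $k+1$ candidates. Any remaining voters approve one further candidate. Then $\sum_i\min(k+1,f(\gamma_i,k))\le k$, and so $\sum_if(\gamma_i,k)\le k$.
\end{proof}

We will see that overlapping groups create no further obstacle.

\subsection{Guaranteed Shares of Seats}

A function $\varphi\colon Q\to[0,\infty)$ is \emph{feasible} if $\sum_i\varphi(\gamma_i)\le1$ for every finite sequence in $Q$ with $\sum_i\gamma_i\le1$. In bin packing such functions are called dual-feasible~\cite{FS01,CAV10}. We say that a rule \emph{asymptotically secures} $\varphi$ if it has a PJR degree $f$ with $\liminf_{k\to\infty}f(\gamma,k)/k\ge\varphi(\gamma)$ for all $\gamma\in Q$.

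\begin{theorem}\label{thm:shares}
For a non-decreasing $\varphi\colon Q\to[0,\infty)$ with $\varphi(0)=0$, the following are equivalent:
\begin{enumerate}
\item[(a)] some rule asymptotically secures $\varphi$;
\item[(b)] $\varphi$ is feasible;
\item[(c)] $\varphi$-Phragm\'en's rule has the PJR+ degree
\[
f_\varphi(\gamma,k)=\max\big(0,\lceil(k+1)\varphi(\gamma)\rceil-1\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and let $f$ be the corresponding PJR degree. If $\sum_i\gamma_i\le1$, then by Lemma~\ref{lem:necessary}
\[
\sum_i\varphi(\gamma_i)\le\liminf_{k\to\infty}\frac1k\sum_if(\gamma_i,k)\le1 ,
\]
which is (b).

Assume (b). Then $\varphi(\gamma)+\Phi_\infty(1-\gamma)\le1$ for every $\gamma$. So every positive integer $\ell<(k+1)\varphi(\gamma)$ lies in $[k]$ and satisfies~\eqref{eq:simple} with $d=\infty$. Theorem~\ref{thm:main} gives (c).

Finally, (c) implies (a), since $f_\varphi(\gamma,k)\ge\lfloor k\varphi(\gamma)\rfloor$.
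\end{proof}

Restricting attention to non-decreasing functions loses nothing. The implication from (a) to (b) does not use monotonicity, and if $\varphi$ is feasible, then so is $\gamma\mapsto\sup_{x\le\gamma}\varphi(x)$. Thus, whatever shares a rule secures in the limit, some $\varphi$-Phragm\'en's rule secures them, rounded down, for all committee sizes at once.

The rounding in $f_\varphi$ is sharp as well. If $\varphi(\gamma)+\varphi(1-\gamma)=1$ and $(k+1)\varphi(\gamma)$ is not an integer, then $f_\varphi(\gamma,k)+f_\varphi(1-\gamma,k)=k$. By Lemma~\ref{lem:necessary}, neither term can be raised without lowering the other.

\subsection{Arbitrary Guarantees}

A charter may also treat small and large committees differently. To cover this case, let $\bar f(\gamma,k)=\max_{h\in[k]}f(\gamma,h)$.

\begin{theorem}\label{thm:all}
Let $f$ be a guarantee.
\begin{enumerate}
\item[(i)] Some rule has the PJR degree $f$ if and only if $f$ is consistent. In that case the PJR+ degree $f$ is attained by a rule that runs in polynomial time, given the values $f(j/n,k)$ for $j\in[n]$.
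\item[(ii)] Some committee monotone rule has the PJR degree $f$ if and only if $\bar f$ is consistent. In that case some committee monotone rule has the PJR+ degree $\bar f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity is Lemma~\ref{lem:necessary}. Let $f$ be consistent. Given an election, put
\[
\varphi(x)=\frac1k\max\{f(j/n,k): j=0,1,\dots,\lfloor xn\rfloor\}
\]
and run $\varphi$-Phragm\'en's rule. The function $\varphi$ is non-decreasing and feasible, and $\varphi(0)=0$. Moreover, $f_\varphi(j/n,k)\ge\lfloor k\varphi(j/n)\rfloor\ge f(j/n,k)$. The claim follows from Theorem~\ref{thm:shares} and Proposition~\ref{prop:basic}.

(ii) The committees of a committee monotone rule are nested. If it has the PJR degree $f$, it therefore also has the PJR degree $\bar f$, which is then consistent by Lemma~\ref{lem:necessary}.

For the converse we always serve the most urgent group. This idea also underlies the Solid Coalition Refinement rule for the linear quota~\cite{ALPPR}; we measure urgency by deadlines, as is common in scheduling. Let $W_0=\emptyset$. In step $j\in[m]$, a pair $(S,c)$ is \emph{open} if $S$ is a group and $c\in I(S)\setminus W_{j-1}$. Its \emph{deadline} is the least $h\in[m]$ with $\bar f(|S|/n,h)>|W_{j-1}\cap U(S)|$, or $\infty$ if there is no such $h$. We choose an open pair $(S_j,c_j)$ with the earliest deadline, breaking ties in a fixed way. If no pair is open, $c_j$ is the first unelected candidate. We set $W_j=W_{j-1}\cup\{c_j\}$. The rule returns $W_k$, so it is committee monotone.

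Suppose that some group $S$ has a candidate $c\in I(S)\setminus W_k$ and satisfies $|W_k\cap U(S)|<\bar f(|S|/n,k)$. Then $k<m$, and in each of the steps $1,\dots,k+1$ the pair $(S,c)$ is open with deadline at most $k$. The pairs chosen in these steps thus have deadlines at most $k$ too. As $\bar f$ is non-decreasing in its second argument,
\[
|W_{j-1}\cap U(S_j)|\le\bar f(|S_j|/n,k)-1\qquad\text{for all }j\in[k+1].
\]
If $i<j$ and $S_i\cap S_j\ne\emptyset$, then $c_i\in W_{j-1}\cap U(S_j)$. Hence at most $\bar f(|S_j|/n,k)$ indices $i\le j$ satisfy $S_i\cap S_j\neq\emptyset$.

Starting from the set $[k+1]$, repeatedly mark the largest remaining index $j$ and delete all remaining $i$ with $S_i\cap S_j\ne\emptyset$, including $j$. The groups with marked indices are pairwise disjoint. All $k+1$ indices are eventually deleted, so the sum of $\bar f(|S_j|/n,k)$ over the marked $j$ is at least $k+1$. This contradicts the consistency of $\bar f$.
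\end{proof}

The rule in part (ii) searches through all groups, and we do not claim that it runs in polynomial time.

\subsection{Individual Representation}

Every consistent $f$ is also the EJR degree of some rule, by the argument used for the Greedy Cohesive Rule~\cite{PPS21}. Among the voters not yet removed, pick a group $S$ maximizing $\min(|I(S)|,f(|S|/n,k))$, include that many members of $I(S)$ in the committee, remove $S$, and repeat. By consistency at most $k$ seats are used, and the rest can be filled arbitrarily. Any group could still have been picked at the moment when it first lost a voter, so this voter approves enough committee members. However, committee monotonicity cannot be kept, even asymptotically.

For $r\ge1$, consider the staircase function
\[
\sigma_r(x)=\frac{\max\big(0,\lceil(r+1)x\rceil-1\big)}{r},
\]
a variant of the functions of Fekete and Schepers~\cite{FS01}. It is feasible: for positive $\gamma_i$ with $\sum_i\gamma_i\le1$, the integer $\sum_i(\lceil(r+1)\gamma_i\rceil-1)$ is less than $r+1$.

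\begin{proposition}\label{prop:ejr}
No committee monotone rule has an EJR degree $f$ such that $\liminf_{k\to\infty}f(\gamma,k)/k\ge\sigma_3(\gamma)$ for all $\gamma\in Q$.
\end{proposition}

\begin{proof}
Suppose that there is such a rule. We have $\sigma_3(2/7)=1/3$ and $\sigma_3(4/7)=2/3$. So for a large integer $M$ and $e=M/10$,
\[
f(2/7,3M)\ge M-e,\qquad f(4/7,3M)\ge2M-e,\qquad f(2/7,21M)\ge7M-e .
\]
Take seven voters, split into a set $X$ of three and a set $Y$ of four. For each $x\in X$ and $y\in Y$ there are $7M$ candidates approved exactly by $x$ and $y$. There are also $2M$ \emph{large} candidates approved exactly by $Y$. The satisfaction of a voter is the number of committee members she approves.

Let the committee of size $3M$ contain $a$ large candidates. Any two voters from $Y$ share $2M$ candidates, so at most one voter in $Y$ has satisfaction below $M-e$. The claim of $Y$ itself gives some voter in $Y$ satisfaction at least $2M-e$. The three most satisfied voters in $Y$ thus have total satisfaction at least $4M-3e$. This total is at most $3a+(3M-a)$, so $a\ge(M-3e)/2>3e$.

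The committee of size $21M$ contains $a'$ large candidates, where $a\le a'\le2M$. The total satisfaction of $X$ is $21M-a'<3(7M-e)$, and that of $Y$ is $21M+3a'\le27M<4(7M-e)$. Hence some $x\in X$ and some $y\in Y$ both have satisfaction below $7M-e$. They share $7M$ candidates, which is a contradiction.
\end{proof}

This proposition concerns a non-linear guarantee. It does not decide whether ordinary EJR is compatible with committee monotonicity~\cite{LS23}.

\section{Comparing $\varphi$-Phragm\'en's Rules with Earlier Rules}

We return to the two promises from the introduction.

\subsection{Guarantees for Minorities}

\begin{proposition}\label{prop:minority}
Let $\gamma\in Q$ with $0<\gamma\le1/2$, and let $r=\lfloor1/\gamma\rfloor$.
\begin{enumerate}
\item[(i)] Every PJR degree $f$ of any rule satisfies $f(\gamma,k)\le\lfloor k/r\rfloor$, and $\sigma_r$-Phragm\'en's rule attains this value for every $k$.
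\item[(ii)] Every PJR degree $f$ of an $\alpha$-Phragm\'en's, $\beta$-Phragm\'en's, $\lambda$-Thiele or sequential $\lambda$-Thiele rule satisfies $f(\gamma,k)\le\gamma(k+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The upper bound is Lemma~\ref{lem:necessary} applied to $r$ copies of $\gamma$. Since $(r+1)\gamma>1$, we have $\sigma_r(\gamma)\ge1/r$, and Theorem~\ref{thm:shares} gives at least $\lceil(k+1)/r\rceil-1=\lfloor k/r\rfloor$ seats.

(ii) Let $\ell=f(\gamma,k)\le k$ and $h=k+1-\ell$. Suppose that $\ell>\gamma(k+1)$, or equivalently that $\ell/\gamma>h/(1-\gamma)$. We use elections with $k+1$ candidates. A group $S$ of $\gamma n$ voters approves $\ell$ of them, and nobody else approves these. The other $h$ candidates are approved only by voters outside $S$, whom we call outsiders. It suffices to find a winning committee that omits a candidate of $S$.

For $\alpha$-Phragm\'en's rule, split the outsiders into $h$ equal groups with one candidate each. These candidates are bought at time $h/(1-\gamma)$. The last candidate of $S$ would be bought later, at time $\frac1\gamma\sum_{i=1}^{\ell}1/\alpha(i)\ge\ell/\gamma$.

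For $\beta$-Phragm\'en's rule, let every outsider approve all $h$ candidates. The last of them is bought at time $h\beta(1-\gamma)/(1-\gamma)$. Since $\beta(1-\gamma)\le\beta(\gamma)$, this precedes the time $\ell\beta(\gamma)/\gamma$ at which $S$ would buy its last candidate.

For the Thiele rules, let $p=|S|\le n-p$ and place the outsiders on a cycle. Going around the cycle, let each of the $h$ candidates be approved by the next $p$ outsiders. An outsider who is never reached approves one of these candidates. Then each outsider approves at most $\lceil hp/(n-p)\rceil\le\ell$ candidates. So adding any of the $h$ candidates to a set not containing her raises the score by at least $p\lambda(\ell)$. The $\ell$-th candidate of $S$ raises it by exactly $p\lambda(\ell)$. It is therefore optimal to omit a candidate of $S$, and the sequential rule can leave one until last.
\end{proof}

For example, with $k=100$ a group of $34\%$ of the voters can be guaranteed $50$ seats, while the earlier rules guarantee at most $34$. Rules satisfying stronger linear axioms do not close this gap: if a rule satisfies PJR, a united opposition takes $\lfloor(1-\gamma)k\rfloor$ seats and leaves at most $\lceil\gamma k\rceil$.

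The first two elections in the proof also show that $\alpha$- and $\beta$-Phragm\'en's rules can give $S$ fewer than $\ell$ seats whenever~\eqref{eq:main} is strictly reversed. Apart from ties, the bounds of~\cite{JS22} are thus exact for those rules, and better guarantees require new rules.

\subsection{The Majority Bonus}

For $\theta\in(0,1)$ let $\psi_\theta(x)=(1-\theta)x$ if $x\le1/2$, and $\psi_\theta(x)=(1-\theta)x+\theta$ otherwise. At most one of several disjoint groups is a majority, so $\psi_\theta$ is feasible and Theorem~\ref{thm:shares} applies. Although this promise favors large groups, it is out of reach of the regressive rules of~\cite{JS22}.

\begin{proposition}\label{prop:bonus}
For $\theta\in(0,1)$, no $\beta$-Phragm\'en's rule asymptotically secures $\psi_\theta$.
\end{proposition}

\begin{proof}
Fix a rational $\gamma\in(0,1/2)$, and consider two disjoint groups of $\gamma n$ and $(1-\gamma)n$ voters, each approving its own $k$ candidates. They make purchases at the multiples of $\beta(\gamma)/\gamma$ and of $\beta(1-\gamma)/(1-\gamma)$, respectively. As $k\to\infty$, the ratio of their numbers of seats tends to $\gamma\beta(1-\gamma)/((1-\gamma)\beta(\gamma))$. We have $\psi_\theta(\gamma)+\psi_\theta(1-\gamma)=1$. So if the rule asymptotically secures $\psi_\theta$, this limit equals $\psi_\theta(\gamma)/(1-\psi_\theta(\gamma))$, that is,
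\[
\frac{\beta(1-\gamma)}{\beta(\gamma)}=\frac{(1-\theta)(1-\gamma)}{1-(1-\theta)\gamma}.
\]
The left-hand side is non-decreasing in $\gamma$ and the right-hand side is strictly decreasing. They cannot agree for two different values of $\gamma$.
\end{proof}

\section{Conclusion}

Pooling savings non-additively extends the bounds of Jaworski and Skowron to a family of Phragm\'en rules that covers every attainable PJR degree, if the pooling function may depend on $n$ and $k$. For a guarantee given by a fixed share of the seats, a single committee monotone rule suffices, and it is efficient given rational values of that share. One case remains open. When the guarantee depends on $k$ arbitrarily and $\bar f$ is consistent, we obtain polynomial running time and committee monotonicity from two different rules, and we do not know whether one rule can always have both.

\end{document}
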